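# Finite-Time Convergence of Primal-Dual Dynamics via Switching Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasovskii storage function of the projected primal-dual dynamics loses energy in two ways: continuously, through curvature, and in jumps, when a multiplier reaches zero. We ask what the jumps can achieve without help from the cost, and therefore set the cost to zero. For affine constraints every switching mode is then lossless. We prove that, for any convex inequality constraints satisfying Slater's condition, every trajectory nevertheless comes to rest at a feasible point in finite time. The worst-case settling time has the exact order $\min\{\sqrt n,\,M/\rho\}/\rho$, where $n$ is the dimension, $\rho$ is the Slater margin and $M>\rho$ bounds the constraint gradients. The upper bound does not depend on the number of constraints. Before settling, the error decays like $e^{-c\rho^2t^2}$ in every dimension, and this order is also sharp. The proofs rest on a new passivity property of the switched subsystem, in which the input is averaged before it is differentiated. A demand limiting problem in buildings illustrates the mechanism.

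## 1 Introduction

The primal-dual gradient method [1] is a standard continuous-time algorithm for constrained convex problems. Inequality constraints make it a switched system, since a multiplier is frozen when it reaches zero while its constraint is satisfied. Feijer and Paganini [2] analyzed this system with a Krasovskii function. Kosaraju, Chinde, Pasumarthy, Kelkar and Singh [3] showed that the multiplier subsystem is passive with differentiated port variables and one storage function for each mode. Their simulations show the storage dropping discontinuously at the switching times.

In these analyses it is enough that the jumps have the right sign, because convergence is obtained from strict convexity of the cost [2, 3, 4]. Exponential rates are known for an augmented variant under strong convexity and a rank condition [5]. Without strict convexity, trajectories may oscillate forever, and the usual remedy is to modify the Lagrangian [6, 7]. Finite-time and fixed-time convergence are usually obtained by normalizing the vector field or inserting fractional powers [8, 9]. Recent finiteness results concern the identification of zero coordinates in sparse primal-dual dynamics [10], and the primal gradient inclusion of a quadratic program started at a feasible point [11].

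The closest earlier results are in discrete time. The reflection method of Motzkin and Schoenberg [12] and the primal-dual projection method of Spingarn [13] terminate on linear inequalities whose solution set has interior. Related theorems hold for the Douglas–Rachford method [14]. The perceptron terminates after $M^2/\rho^2$ steps [15], and the same ratio appears below. These results concern other algorithms, and we know of no earlier settling time bound for the dynamics studied here.

### Motivations and main contributions

The drops of the storage function in [3] suggest a question: *can switching alone make the dynamics converge, and how fast?* To isolate the effect we remove the cost, which leaves a feasibility problem. The dynamics are not modified in any other way. Our contributions are the following.

1. The multiplier subsystem has a passivity property with one continuous storage function for all modes (Proposition 3.1).
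2. Under Slater's condition every trajectory stops by time $90\sqrt n/\rho$. A dimension-free bound of order $M/\rho^2$ also holds (Proposition 3.3).
3. The distance to the final state has a Gaussian bound that depends only on $\rho$ (Proposition 3.4).
4. These bounds are optimal up to absolute constants, already for affine constraints. For such constraints Slater's condition is also necessary (Propositions 3.5 and 3.6).

Three ingredients are borrowed. Bounding the constraint violation of a time average by the multiplier is familiar from dual subgradient methods [16]. Comparing a signal with averages of its past is the idea behind Zames–Falb multipliers [17]. Splitting a linear dependence into its positive and negative parts is Radon's classical argument.

## 2 Preliminaries

### Primal-dual dynamics without a cost

Let $g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ be convex and $C^1$, and consider the problem

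$$\text{find } x\in\mathbb R^n \quad\text{subject to}\quad g_i(x)\le 0,\qquad i=1,\dots,p. \tag{1}$$

Its primal-dual dynamics, with state $z=(x,\mu)\in\mathbb R^n\times\mathbb R^p_+$, are

$$\dot x=-\sum_{i=1}^p\mu_i\nabla g_i(x),\qquad 
\dot\mu_i=(g_i(x))^+_{\mu_i}:=\begin{cases}g_i(x),&\mu_i>0,\\ \max\{0,g_i(x)\},&\mu_i=0.\end{cases} \tag{2}$$

Time constants $\tau_x\succ0$ and $\tau_{\mu_i}>0$, as in [3], are removed by passing to $\tau_x^{1/2}x$, $\tau_{\mu_i}^{1/2}\mu_i$ and $\tau_{\mu_i}^{-1/2}g_i$. The right side of (2) is minus the least-norm element of the maximal monotone operator associated with the Lagrangian [18]. Hence each initial state has a unique Lipschitz solution on $[0,\infty)$ [19, Theorem 3.1]. Differential relations are understood almost everywhere.

The switching signal and the closed-loop Krasovskii storage function of [3] are

$$\sigma(t)=\{i:\mu_i=0,\ g_i(x)\le0\},\qquad \tilde S_\sigma=\tfrac12|\dot x|^2+\tfrac12\sum_{i\notin\sigma}\dot\mu_i^2 .$$

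Suppose $g(x)=Ax-b$ and $\sigma$ is constant on an interval, with complement $J$. There $\ddot x=-A_J^\top\dot\mu_J$ and $\ddot\mu_J=A_J\dot x$, so $\tilde S_\sigma$ is constant. In this sense every mode is lossless.

### Margin and settling time

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $m(t)=|\mu(t)|$. The projection satisfies

$$\dot\mu\ge g(x)\ \text{ componentwise},\qquad \mu^\top g(x)=\tfrac12\tfrac{d}{dt}m^2 . \tag{3}$$

Together with convexity, this gives for every fixed $\xi\in\mathbb R^n$

$$\tfrac12\tfrac{d}{dt}\left(|x-\xi|^2+m^2\right)\le\mu^\top g(\xi). \tag{4}$$

Each point of $\mathcal E=\{(\xi,0):g(\xi)\le0\}$ is an equilibrium, and by (4) the distance from $z(t)$ to each such point is nonincreasing. The *settling time* $t_s$ is the first time at which $z(t)\in\mathcal E$. We put $d_0=\operatorname{dist}(z(0),\mathcal E)$.

We say that $z(0)$ *has margin* $\rho>0$ if there is a point $\hat x$ such that

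$$R:=|z(0)-(\hat x,0)|>0\qquad\text{and}\qquad g_i(\hat x)\le-\rho R\ \text{ for all } i. \tag{5}$$

Under Slater's condition every initial state has a positive margin. From (4) and (5),

$$m(t)\le d_0\le R,\qquad |x(t)-\hat x|\le R,\qquad \int_0^\infty|\mu|_1\,dt\le\frac{R}{2\rho}. \tag{6}$$

## 3 Passivity based analysis of the feasibility problem

### 3.1 Inequality constraints with an averaged port

Following [3], regard the multipliers as an open system with input $\tilde u$ and output $\tilde y$:

$$\dot\mu_i=(g_i(\tilde u))^+_{\mu_i},\qquad \tilde y=\sum_{i}\mu_i\nabla g_i(\tilde u). \tag{7}$$

**Proposition 3.1.** *Let $\tilde u$ be continuous, fix $r\ge0$, and let $\bar u(t)=\frac1{t-r}\int_r^t\tilde u$. For $t>r$, the system (7) is passive with port variables $\dot{\bar u}$ and $\tilde y/(t-r)$:*

$$\frac{d}{dt}\,\frac{|\mu|^2}{2(t-r)^2}\ \le\ \dot{\bar u}^\top\frac{\tilde y}{t-r}. \tag{8}$$

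All proofs are in the Appendix. The storage function in (8) is the same in every mode, so no assumption on the number of switches is needed.

### 3.2 The interconnected system

The dynamics (2) are the interconnection of (7) with the integrator $\dot x=-\tilde y$, $\tilde u=x$. For $t\ge r$ define

$$Y_r(t)=\int_r^t(\theta-r)\,\tilde y(\theta)\,d\theta=\int_r^t\big(x(\theta)-x(t)\big)\,d\theta .$$

**Proposition 3.2.** *Every trajectory of (2) satisfies, for $0\le r\le r'\le t$,*

$$Y_r(t)^\top Y_{r'}(t)+(t-r)(t-r')\,m(t)^2\le2\int_{r'}^t(2\theta-r-r')\,m(\theta)^2\,d\theta, \tag{9}$$

$$(t-r)\,m(t)\le2\int_r^tm,\qquad (t-r)^2m(t)\le4\int_r^t(\theta-r)\,m(\theta)\,d\theta, \tag{10}$$

$$\int_r^t|x(\theta)-x(t)|^2\,d\theta\le3\int_r^tm^2 . \tag{11}$$

These estimates do not require (1) to be feasible. The next two propositions are the main results.

**Proposition 3.3.** *Let $z(0)$ have margin $\rho$, and let $M>0$ bound every $|\nabla g_i|$ along the trajectory. Then*

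$$t_s\le\frac{90\sqrt\nu}{\rho},\qquad\text{where }\ \nu=\min\left\{n,\ \left\lceil M^2/\rho^2\right\rceil\right\}. \tag{12}$$

The idea is as follows. By (9), the vectors $Y_r$ belonging to well separated times $r$ have almost nonpositive inner products. By (5), they all lean in one common direction. There is room for only a limited number of such vectors.

**Proposition 3.4.** *Let $z(0)$ have margin $\rho$ and let $z^*=z(t_s)$. Then, for all $t\ge0$,*

$$|z(t)-z^*|\le2d_0\exp\!\left(-\frac{(\rho t-26)_+^2}{64}\right),\qquad\text{where } a_+=\max\{a,0\}. \tag{13}$$

**Remark 1 (fixed-time convergence).** Suppose a unit vector $v$ satisfies $v^\top\nabla g_i(x)\ge\rho$ for all $i$ and $x$. For $Ax\le b$ such a vector exists, for some $\rho>0$, whenever the convex hull of the rows of $A$ misses the origin. Taking $\hat x=x(0)-Lv$ with $L$ large shows that every initial state has every margin below $\rho$. Hence $t_s\le90\sqrt n/\rho$ from *every* initial state and, in the affine case, for every $b$.

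**Remark 2.** A convex cost $f$ can be included as the constraint $f(x)-c\le0$. If $c$ exceeds the optimal value, Slater's condition is preserved. The dynamics then stop at an exactly feasible point of cost at most $c$.

### 3.3 Sharpness

**Proposition 3.5.** *Let $\rho>0$.*

*(i) Let $\eta>0$, and let $k\ge1$ be an integer with $k\le n$ and $k<M^2/\rho^2$. There are $k$ linear constraints on $\mathbb R^n$ with gradients of norm at most $M$, and an initial state with margin $\rho$, such that*
$$t_s\ge(\pi-\eta)\sqrt k/\rho .$$

*(ii) There is an absolute constant $K$ with the following property. For each $t\ge1/\rho$ there are linear constraints, in some dimension, and an initial state with margin $\rho$ such that*
$$|z(t)-z^*|\ge d_0\,e^{-K\rho^2t^2}>0 .$$

For $M>\rho$ one can take $k\ge\nu/2$ in (i). The worst-case settling time therefore lies between $(\pi/\sqrt2)\sqrt\nu/\rho$ and $90\sqrt\nu/\rho$.

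**Proposition 3.6.** *Let $g(x)=Ax-b$, where $A$ has no zero row. The following are equivalent:*

*(i) some $x$ satisfies $Ax<b$;*

*(ii) every trajectory of (2) has a finite settling time;*

*(iii) every trajectory of (2) converges.*

## 4 A building energy management example

Consider the four-zone building of [3], and replace the welfare objective by a cap on demand. Constraints $1$ to $8$ are the comfort bounds $18\le T_i\le24$ on the zone temperatures. With the parameters of [3], the steady-state demand is

$$q(T)=3\sum_{i=1}^4\left(\frac{30-T_i}{11.5}+0.5\right).$$

Constraint $9$ is $q(T)\le q_{\max}$, where $q_{\max}=342/23$ is the demand at $T_i=21.5$. The point $T_i=23$ is strictly feasible. By Proposition 3.3 the dynamics reach admissible set points in finite time, whatever the initial temperatures and multipliers.

One trajectory can be written in closed form. Start from $T_i=20.5$ and $\mu=0$, and put $\omega=12/23$. Then

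$$T_i(t)=21.5-\cos\omega t,\qquad \mu_9(t)=2\sin\omega t,\qquad 0\le t\le\pi/\omega,$$

and the other multipliers stay at zero. The trajectory stops at $T_i=22.5$, the mirror image of its starting point in the violated constraint. It has carried out one reflection step of [12]. As Table 1 shows, the whole storage is dissipated in one jump.

| $t$ | $\sigma(t)$ | $\tilde S_{\sigma(t)}$ |
|---|---|---|
| $[0,\ 23\pi/12)$ | $\{1,\dots,8\}$ | $288/529$ |
| $[23\pi/12,\ \infty)$ | $\{1,\dots,9\}$ | $0$ |

*Table 1: Modes and storage along the trajectory.*

In general many such pulses overlap, and each can trigger new violations. Proposition 3.3 bounds the duration of the entire cascade.

## 5 Conclusions

Switching alone drives the primal-dual dynamics of a strictly feasible system of convex inequalities to rest in finite time. The worst-case settling time has order $\min\{\sqrt n,M/\rho\}/\rho$, and the dimension-free decay is Gaussian. Both facts follow from one passivity inequality with an averaged input. The orders are sharp, but the numerical constants have not been optimized: the best constant $C$ in $t_s\le C\sqrt n/\rho$ lies between $\pi$ and $90$. Discretizations of (2) are not covered by our results.

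## APPENDIX

### A. Proof of Proposition 3.1

The relations (3) hold with $\tilde u$ in place of $x$. Jensen's inequality and $\mu(r)\ge0$ give

$$(t-r)\,g(\bar u(t))\le\int_r^tg(\tilde u)\le\mu(t)-\mu(r)\le\mu(t).$$

By convexity and $\mu\ge0$,

$$\tilde y^\top(\bar u-\tilde u)\le\mu^\top g(\bar u)-\mu^\top g(\tilde u)\le\frac{m^2}{t-r}-\frac12\frac{d}{dt}m^2 . \tag{14}$$

Divide by $-(t-r)^2$ and use $\dot{\bar u}=(\tilde u-\bar u)/(t-r)$ to obtain (8). ∎

### B. Proof of Proposition 3.2

With $\tilde u=x$ we have $Y_r(t)=(t-r)(\bar u-\tilde u)$, so (14) reads

$$\tilde y^\top Y_r\le m^2-\frac{t-r}{2}\,\frac{d}{dt}m^2 . \tag{15}$$

Since $\dot Y_r=(t-r)\tilde y$, applying (15) to both $r$ and $r'$ gives, for $t>r'$,

$$\frac{d}{dt}\Big(Y_r^\top Y_{r'}+(t-r)(t-r')m^2\Big)\le2(2t-r-r')\,m^2 .$$

The bracket vanishes at $t=r'$, which proves (9).

For $r'=r$, write the bracket as $N^2$ with $N\ge0$. Then $(t-r)m\le N$, so $\frac{d}{dt}N^2\le4Nm$. Hence $\frac{d}{dt}\sqrt{N^2+\varepsilon}\le2m$ for every $\varepsilon>0$, and $N(t)\le2\int_r^tm$. This gives the first inequality in (10). The second follows by replacing $r$ with $\theta$ in the first and integrating over $\theta\in[r,t]$.

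Finally,
$$\frac{d}{dt}\,\frac12\int_r^t|x(\theta)-x(t)|^2d\theta=\tilde y^\top Y_r .$$
The right side of (15) has integral $\frac32\int_r^tm^2-\frac12(t-r)m(t)^2$ over $[r,t]$. This proves (11). ∎

### C. Proof of Proposition 3.3

Fix a time $H>0$ with $m(H)>0$. It suffices to show that $H<90\sqrt\nu/\rho$. Indeed, $\mu$ then vanishes from time $90\sqrt\nu/\rho$ onward, so $x$ is constant there, and $g(x)\le0$ by (3).

For $0\le r<H$ put

$$Y_r=Y_r(H),\qquad \Psi(r)=\int_r^H(t-r)\,|\mu(t)|_1\,dt>0,\qquad Q(r)=\int_r^Hm^2 .$$

Let $\bar m(t)=\max_{[t,H]}m$. This function is positive, continuous and nonincreasing on $[0,H]$.

**Step 1: a common direction.** Take $\xi=\hat x$ in (4). Integrate from $\theta$ to $H$, and then over $\theta\in[r,H]$. Using (5),

$$\begin{aligned}\rho R\,\Psi(r)&\le\frac12\int_r^H\left(|x-\hat x|^2-|x(H)-\hat x|^2+m^2\right)\\ &=(x(H)-\hat x)^\top Y_r+\frac12\int_r^H\left(|x-x(H)|^2+m^2\right).\end{aligned}$$

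Set $w=(x(H)-\hat x)/R$, so that $|w|\le1$ by (6). Then (11) gives

$$w^\top Y_r\ge\rho\,\Psi(r)-\frac2R\,Q(r). \tag{16}$$

**Step 2: comparison of $\bar m$ with $m$.** We claim that

$$\int_r^H\bar m\le2\int_r^Hm,\qquad \int_r^H(t-r)\,\bar m(t)\,dt\le2\Psi(r). \tag{17}$$

On each component $(\alpha,\beta)$ of the open set $\{t\in(r,H):m(t)<\bar m(t)\}$ we have $\bar m\equiv m(\beta)$. By (10), $\int_\alpha^\beta\bar m\le2\int_\alpha^\beta m$. Elsewhere $\bar m=m$, so the first inequality holds. Integrating it with respect to its lower limit, and using $m\le|\mu|_1$, gives the second.

**Step 3: a good time in each window.** We claim that every interval $[s,s+h)\subset[0,H)$ contains a time $r$ with

$$\frac{Q(r)}{\Psi(r)}\le\frac{15}{2}\,\frac{\bar m(s)}{h}. \tag{18}$$

The function $\bar m(t)/(s+h-t)$ tends to infinity at $s+h$, so it attains a minimum $\gamma$ at some $r\in[s,s+h)$. Put $\ell=s+h-r$. Then

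$$\gamma\le\bar m(s)/h,\qquad \bar m(r)=\gamma\ell,\qquad \bar m(r+2\ell/3)\ge\gamma\ell/3 .$$

Thus $m(t)\ge\gamma\ell/3$ at some $t\in[r+2\ell/3,H]$. The second inequality in (10) yields $\Psi(r)\ge\gamma\ell^3/27$. Moreover,

$$\Big(\int_r^Hm\Big)^2=2\int_r^Hm(t)\int_r^tm(\theta)\,d\theta\,dt\le2\,\bar m(r)\,\Psi(r).$$

Since $Q(r)\le\bar m(r)\int_r^Hm$, it follows that

$$Q(r)^2\le2\gamma^3\ell^3\,\Psi(r)\le54\,\gamma^2\,\Psi(r)^2 .$$

As $\sqrt{54}<15/2$, this proves (18).

**Step 4: almost obtuse vectors.** Let $h=H/(6\nu)$. For $j=1,\dots,2\nu$ put $s_j=(3j-1)h$ and $G_j=[s_j-2h,s_j]$. Choose $r_j\in[s_j,s_j+h)$ by Step 3, and define

$$u_j=Y_{r_j}/\Psi(r_j).$$

Since $|\tilde y|\le M|\mu|_1$, we have $|u_j|\le M$.

By (16) and (18), $w^\top u_j\ge\rho-15\,\bar m(s_j)/(Rh)$. The intervals $G_j$ are disjoint, so (17) and (6) give

$$2h\sum_j\bar m(s_j)\le\int_0^H\bar m\le R/\rho .$$

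Hence, for any $c_1,\dots,c_{2\nu}\in[-1,1]$,

$$\Big|\sum_j|c_j|\,u_j\Big|\ \ge\ \rho\sum_j|c_j|-\frac{15}{2\rho h^2}. \tag{19}$$

Now let $j<k$ and $D=(s_k-r_j)/h$. Then $D\ge2$ and $r_k-r_j\le(D+1)h$. In (9), write $2\theta-r_j-r_k=(r_k-r_j)+2(\theta-r_k)$. Use (18) for the first term and $m^2\le\bar m(s_k)|\mu|_1$ for the second. This gives

$$u_j^\top u_k\le\frac{\bar m(s_k)}{\Psi(r_j)}\big(15(D+1)+4\big)\le\frac{49\,(D-1)\,\bar m(s_k)}{\Psi(r_j)}=:\kappa_{jk}.$$

Also $G_k\subset[r_j,H]$ and

$$\int_{G_k}(t-r_j)\,\bar m(t)\,dt\ge2h^2(D-1)\,\bar m(s_k).$$

Summing over $k>j$ and using (17), we obtain

$$u_j^\top u_k\le\kappa_{jk},\qquad \kappa_{jk}\ge0,\qquad \sum_{k>j}\kappa_{jk}\le\frac{49}{h^2}. \tag{20}$$

Since $H=6\nu h$, it remains to show that $\rho h\sqrt\nu<15$.

**Step 5: the case $\nu=n$.** Let $c$ be a vertex of the nonempty polytope

$$\Big\{c\in[-1,1]^{2n}:\ \sum_jc_ju_j=0\Big\}.$$

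At most $n$ of its coordinates lie in $(-1,1)$. Otherwise the corresponding $u_j$ would be linearly dependent, and $c$ could be moved in two opposite directions within the polytope. Hence $C:=\sum_j|c_j|\ge n$.

Write $c_j=c_j^+-c_j^-$ in positive and negative parts, and let $U=\sum_jc_j^+u_j=\sum_jc_j^-u_j$. Because $c_j^+c_j^-=0$, the inner product of these two sums has no diagonal terms. By (20),

$$|U|^2=\sum_{j<k}\left(c_j^+c_k^-+c_j^-c_k^+\right)u_j^\top u_k\le\sum_j|c_j|\sum_{k>j}\kappa_{jk}\le\frac{49\,C}{h^2}.$$

The left side of (19) equals $2|U|$. With $X=\rho h\sqrt C$ we get $X^2-\frac{15}2\le14X$, so $X<15$. Therefore $\rho h\sqrt n<15$.

**Step 6: the case $\nu=\lceil M^2/\rho^2\rceil$.** By (20) and $|u_j|^2\le M^2\le\nu\rho^2$,

$$\Big|\sum_ju_j\Big|^2\le2\nu^2\rho^2+\frac{196\,\nu}{h^2}.$$

Take all $c_j=1$ in (19), divide by $\nu\rho$, and put $X=\rho h\sqrt\nu$. Then

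$$2-\frac{15}{2X^2}\le\sqrt{2+\frac{196}{X^2}} .$$

For $X\ge15$ the left side exceeds $1.9$ and the right side is below $1.7$. Hence $X<15$. ∎

### D. Proof of Proposition 3.4

We first bound the multipliers. Fix $H>0$ with $m(H)>0$, and keep the notation of Appendix C. Define $F(0)=0$ and $F(t)=1/m(t)\in(0,\infty]$ for $0<t\le H$. This function is lower semicontinuous.

Let $\phi$ be the convex envelope of $F$ on $[0,H]$. It is continuous, nonnegative and nondecreasing. It agrees with $F$ at $0$ and $H$, and it is affine on each component of the open set $\{\phi<F\}$. Its slope is bounded because $F$ is Lipschitz near $H$. Thus

$$\phi(t)=\int_{[0,H)}(t-r)_+\,\lambda(dr)$$

for a finite nonnegative measure $\lambda$.

Put $V=\int Y_r\,\lambda(dr)$. Integrating (9) against $\lambda\otimes\lambda$, and (16) against $\lambda$, gives

$$|V|^2+1\le4\int_0^H\phi\,\dot\phi\,m^2,\qquad |V|\ge\rho\int_0^H\phi\,m-\frac2R\int_0^H\dot\phi\,m^2 . \tag{21}$$

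Here we used $\phi(H)m(H)=1$. Since $m\le\min\{d_0,1/\phi\}$, taking $\phi$ as the variable of integration yields

$$\int_0^H\phi\,\dot\phi\,m^2\le\frac12+\ln\frac{d_0}{m(H)},\qquad \int_0^H\dot\phi\,m^2\le2d_0\le2R .$$

Next, $\int_0^H\phi\,m\ge H/4$. Indeed, $\phi m=1$ at every $t>0$ where $\phi=F$. On a component $(\alpha,\beta)$ of $\{\phi<F\}$ we have

$$\phi(t)\ge\frac{t-\alpha}{(\beta-\alpha)\,m(\beta)},$$

so (10) gives $\int_\alpha^\beta\phi\,m\ge(\beta-\alpha)/4$.

Substituting these estimates in (21), we find

$$\frac{\rho H}{4}-4\le|V|\le1+2\sqrt{\ln\frac{d_0}{m(H)}} .$$

Hence, for all $t\ge0$,

$$m(t)\le d_0\exp\!\left(-(\rho t-20)_+^2/64\right). \tag{22}$$

Now let $E(t)=|z(t)-z^*|$, which is nonincreasing by (4). Both $z(0)$ and $z^*$ lie within $d_0$ of the point of $\mathcal E$ nearest to $z(0)$. So $E\le2d_0$, which proves (13) when $\rho t\le26$.

Otherwise put $a=\rho t-26$ and $r=t-6/\rho$. Apply (11) with a final time beyond both $t$ and $t_s$, and then (22):

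$$\frac6\rho\,E(t)^2\le\int_r^\infty E^2\le4\int_r^\infty m^2\le\frac{4d_0^2}{\rho}\int_0^\infty e^{-(a+v)^2/32}\,dv\le\frac{4d_0^2}{\rho}\sqrt{8\pi}\;e^{-a^2/32}.$$

Since $\sqrt{8\pi}<6$, this is (13). ∎

### E. Proof of Proposition 3.5

We construct a cascade in which each pulse triggers the next just before it ends. Fix $0<\delta<1/2$ and $0<\varepsilon\le1/4$. Let $A$ be a $k\times k$ matrix such that $AA^\top$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-\varepsilon$. Then $AA^\top\succeq(1-2\varepsilon)I$.

Take $g(x)=Ax$ and use the coordinates $\zeta_j=g_j(x)+\mathrm i\,\mu_j$. With $\mu_0=\mu_{k+1}=0$, the dynamics (2) become

$$\dot\zeta_j=\begin{cases}\mathrm i\,\zeta_j+\varepsilon(\mu_{j-1}+\mu_{j+1}),& j\notin\sigma,\\ \varepsilon(\mu_{j-1}+\mu_{j+1}),& j\in\sigma.\end{cases} \tag{23}$$

**One handover.** Consider the linear system

$$\dot\chi=\mathrm i\chi+\varepsilon^2\operatorname{Im}\psi,\qquad \dot\psi=\mathrm i\psi+\operatorname{Im}\chi,\qquad \chi(0)=e^{\mathrm i(\pi-\delta)},\quad\psi(0)=0 .$$

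For $\varepsilon=0$, $\chi$ crosses the real axis transversally at $-1$ at time $\delta$. So for all small $\varepsilon$, $\operatorname{Im}\chi$ has a first zero $\Delta<2\delta$, with $\chi(\Delta)\le-1/2$ and $0<\operatorname{Im}\chi\le1$ on $[0,\Delta)$. For $0<t\le\Delta$, the number

$$\psi(t)=\int_0^te^{\mathrm i(t-\theta)}\operatorname{Im}\chi(\theta)\,d\theta$$

has modulus in $(0,1)$ and argument in $(0,t)$. Put $q=\varepsilon|\psi(\Delta)|\in(0,\varepsilon)$. None of these quantities depends on $k$.

**The cascade.** Let $\zeta_1=e^{\mathrm it}$ up to time $t_1=\pi-\delta$. Suppose that $\zeta_j(t_j)=q^{j-1}e^{\mathrm i(\pi-\delta)}$ and $j<k$. On $[t_j,t_j+\Delta]$ set

$$\zeta_j=q^{j-1}\chi(t-t_j),\qquad \zeta_{j+1}=\varepsilon q^{j-1}\psi(t-t_j).$$

This ends the $j$th pulse. Then let $\zeta_{j+1}$, whose modulus is now $q^j$, rotate at unit speed until its argument is $\pi-\delta$. Call that time $t_{j+1}$. Since $\arg\psi(\Delta)<\Delta$, we have $t_{j+1}-t_j>\pi-\delta$. The last pulse ends by rotating for a further time $\delta$ after $t_k$.

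Outside the $j$th pulse, set $\mu_j=0$ and extend $\zeta_j$ by the second line of (23). To see that this defines a solution, we must check that $g_j\le0$ there.

- Before the pulse, $g_j$ is nondecreasing and ends at $0$.
- After the pulse, $g_j$ starts at a value at most $-q^{j-1}/2$. From then on $\mu_{j-1}=0$, while $\mu_{j+1}\le q^j$ is nonzero for a time less than $5$. So $g_j$ rises by at most $5\varepsilon q^j<q^{j-1}/2$.

Thus we have a trajectory of (2) with

$$t_k\ge k(\pi-\delta),\qquad \mu_k(t_k)=q^{k-1}\sin\delta . \tag{24}$$

Initially $\mu=0$, $g_1=1$ and $g_j\le0$ for $j>1$. The point $x(0)-A^{-1}e_1$ is therefore feasible, and $d_0\le\sqrt2$.

**Scaling.** Multiply all constraints by $\omega=\rho\sqrt{k/(1-3\varepsilon)}$. This divides all times by $\omega$, and the gradients now have norm $\omega$. We have $|A^{-1}\mathbf 1|^2\le k/(1-2\varepsilon)$, so the unit vector $v$ along $A^{-1}\mathbf 1$ satisfies

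$$v^\top\nabla g_j\ge\omega\sqrt{(1-2\varepsilon)/k}>\rho .$$

As in Remark 1, every initial state has margin $\rho$. By (24),

$$t_s\ge\frac{t_k}{\omega}\ge(\pi-\delta)\sqrt{1-3\varepsilon}\;\frac{\sqrt k}{\rho}.$$

For (i), choose $\delta$ and then $\varepsilon$ so small that the leading factor is at least $\pi-\eta$ and $\omega\le M$. Add $n-k$ unused coordinates.

For (ii), fix $\delta=1/4$ and an admissible $\varepsilon$, so that $q$ is an absolute constant and the leading factor exceeds $1$. Take $k=\lceil\rho^2t^2\rceil\le2\rho^2t^2$. Then $t\le t_k/\omega$. Since $|z-z^*|$ is nonincreasing, (24) gives

$$|z(t)-z^*|\ge q^{k-1}\sin\delta\ge d_0\,e^{-K\rho^2t^2}$$

for an absolute constant $K$. ∎

### F. Proof of Proposition 3.6

Proposition 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). By (3), the primal limit of any trajectory is feasible. Let $I$ be the set of constraints that hold with equality on the whole feasible set. By averaging, some feasible point $x^0$ satisfies all other constraints strictly. If (i) fails, then $I\ne\emptyset$.

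There is no $v$ with $A_Iv\le0$ and $A_Iv\ne0$, because $x^0+\varepsilon v$ would contradict the definition of $I$ for small $\varepsilon>0$. By Stiemke's theorem of the alternative, $A_I^\top\alpha=0$ for some vector $\alpha$ with all entries positive.

Since $A_I\ne0$, there are unit vectors $\xi,\eta$ and a number $\omega>0$ with $A_I\xi=\omega\eta$ and $A_I^\top\eta=\omega\xi$. For small $\varepsilon>0$,

$$x=x^0+\varepsilon\,\xi\cos\omega t,\qquad \mu_I=\alpha+\varepsilon\,\eta\sin\omega t,\qquad \mu_i=0\quad(i\notin I)$$

is a nonconstant periodic solution of (2). This contradicts (iii). ∎
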